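\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{E_\theta}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}\noindent\ignorespaces}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}}

\begin{document}

\begin{center}
{\large EXACT CONDITIONAL PREDICTION INTERVALS FOR STATIONARY ZERO-MEAN GAUSSIAN AUTOREGRESSIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.}
Kabaila and Syuhada (2009) correct an estimative prediction interval so that its coverage
probability, given the last $p$ of $n$ observations, is $1-\alpha+O(n^{-3/2})$. They also find its
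expected length to order $n^{-1}$. We show that the coverage error can be removed altogether for a
stationary zero-mean Gaussian AR($p$) process with unknown coefficients and innovation variance.
For every order and lead time, and every $n$ above a threshold depending only on these, we construct a
bounded two-sided interval that is a function of the data alone. Its conditional coverage probability
is exactly $1-\alpha$, for all stationary parameter values and all values of the last $p$ observations.
Its conditional expected length agrees with that of the corrected interval up to $o(n^{-1})$.
We also show that exactness becomes impossible when the first $p$ observations are held fixed as well:
every exact prediction set then has infinite length with positive probability.
The construction settles a question of existence and is not proposed for routine use.

\sect{1. INTRODUCTION}
Suppose that $\{Y_t\}$ is a stationary process satisfying
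\[
Y_t=\beta_1Y_{t-1}+\cdots+\beta_pY_{t-p}+\sigma\varepsilon_t ,
\]
where $p\ge1$ is known and the innovations $\varepsilon_t$ are independent $N(0,1)$ variables. We observe
$Y_1,\ldots,Y_n$ and wish to predict $Z=Y_{n+k}$, for a given $k\ge1$. We use the parameter
\[
\theta=(\theta_0,\ldots,\theta_p)=(1,-\beta_1,\ldots,-\beta_p)/\sigma .
\]
It ranges over the set $\Theta$ on which $\sigma>0$ and $a(t)=1-\sum_j\beta_jt^j$ has no zero with
$|t|\le1$. Put $Y^{(n)}=(Y_{n-p+1},\ldots,Y_n)$. The symbols $P_\theta$ and $\E$ always include conditioning
on $Y^{(n)}=y$. We use the normal versions of conditional distributions, so that these symbols have a
meaning for every $y\in\R^p$. Conditionally, $Z\sim N(\mu,v)$, where $\mu$ and $v$ are polynomials in
$\beta$, $\sigma^2$ and $y$. Put $s=v^{1/2}$ and $\zeta=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the $N(0,1)$
distribution function and $0<\alpha<1$.

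We call a prediction interval $[\ell_n,u_n]$, with endpoints computed from the data, \emph{exact} if
\begin{equation}\label{aim}
P_\theta(\ell_n\le Z\le u_n)=1-\alpha\qquad\text{for all $\theta\in\Theta$ and $y\in\R^p$.}
\end{equation}
This is the goal stated by Kabaila and Syuhada (2009, Section 4). The importance of conditioning on the
last observations was pointed out by Phillips (1979).

In other models, exact intervals come from pivots (Lawless and Fredette, 2005) or from conditioning on a
sufficient statistic (Faulkenberry, 1973). An autoregression is a curved exponential family, and its
Student statistic is not pivotal. Work on \eqref{aim} has therefore concentrated on approximations.
The estimative interval, which substitutes estimates into $[\mu-\zeta s,\mu+\zeta s]$, has coverage error
$O(n^{-1})$. Barndorff-Nielsen and Cox (1994, 1996), Vidoni (2004), Kabaila and He (2004) and Kabaila and
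Syuhada (2008, 2009) remove the leading term of such errors. Beran (1990) raises the order of accuracy by
bootstrap calibration. The more recent conditional guarantees of Beutner, Heinemann and Smeekes (2021) and
Dai, Wu and Politis (2026) cover wider classes of processes, and are also asymptotic.

Kabaila and Syuhada (2009) measure efficiency by conditional expected length. For their improved interval,
they show that the expansion of this length to order $n^{-1}$ does not involve the bias of the estimator.
In the present model their formula becomes
\begin{equation}\label{KS}
2\zeta s+\frac{\zeta}{ns}\left(\nabla\mu^T\mathcal I^{-1}\nabla\mu+\zeta^2\,\nabla s^T\mathcal I^{-1}\nabla s\right)
+o(n^{-1}),
\end{equation}
where $\mathcal I$ is the information matrix per observation. As far as we know, it has been open whether any
bounded interval satisfies \eqref{aim}, even for $p=k=1$. In the present paper we show that \eqref{aim} and
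\eqref{KS} can be achieved together.

\stat{Theorem 1}{For each $p$ and $k$ there is an integer $n_0$ with the following property. For every
$\alpha\in(0,1)$ there are real-valued Borel functions $\ell_n\le u_n$ of $(Y_1,\ldots,Y_n)$, $n\ge n_0$, such that

\smallskip\noindent{\rm(a)} the interval $[\ell_n,u_n]$ is exact for every $n\ge n_0$;

\smallskip\noindent{\rm(b)} $\E(u_n-\ell_n)$ is finite, and has the expansion \eqref{KS} as $n\to\infty$,
uniformly for $(\theta,y)$ in compact subsets of $\Theta\times\R^p$.}

This is an existence theorem, and we do not evaluate $n_0$. The interval uses an ancillary part of the data in an
arbitrary way, as does Scheff\'e's (1943) solution of the Behrens--Fisher problem. For some samples it is a
single point, and for others it is very long. The theorem does not cover an unknown mean or one-sided limits.

Our starting point is the idea of Wijsman (1958), developed in Linnik (1968), that polynomial relations among
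natural parameters give statistics of mean zero through integration by parts. Statistics of this kind with compact
support can only modify an exact procedure that is already available. We must first find a procedure that is
bounded on the whole sample space, and we must then modify it without destroying its interval form.

In Section 2 we prove that exactness is impossible when the initial observations are fixed. Section 3 contains
three lemmas. In Section 4 we construct an exact interval of finite expected length. In Section 5 we make it
efficient, which completes the proof of Theorem 1.

\sect{2. SENSITIVITY OF EXACTNESS TO THE INITIAL OBSERVATIONS}
A stationary Gaussian process is reversible in time. Put $m=n-p$ and $x_t=Y_{n-p+1-t}$. Given $Y^{(n)}=y$, the
values $x_{1-p},\ldots,x_0$ are fixed, and the variables
\[
e_t=\theta_0x_t+\theta_1x_{t-1}+\cdots+\theta_px_{t-p},\qquad t=1,\ldots,m,
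\]
are independent $N(0,1)$. By the Markov property they are independent of $Z$.

We call a sequence $x=(x_1,\ldots,x_d)$ generated in this way from any $p$ fixed starting values a \emph{chain}.
Chains are always taken to be independent of $Z$. The density of a chain is
\[
p_\theta(x)=(2\pi)^{-d/2}\,\theta_0^d\exp\Big(-\tfrac12\sum_{t=1}^de_t^2\Big).
\]
Put $A(t)=\sum_j\theta_jt^j=a(t)/\sigma$. Define $\eta=(\eta_0,\ldots,\eta_p)$ by
$\eta_j=\sum_i\theta_i\theta_{i+j}$, with $\theta_i=0$ outside $0\le i\le p$. Then
\begin{equation}\label{eta}
A(t)A(1/t)=\sum_{|j|\le p}\eta_{|j|}t^j .
\end{equation}
Write $\partial_t=\partial/\partial x_t$. For $1\le t\le d-p$,
\begin{equation}\label{score}
-\partial_t\log p_\theta=\eta^T\mathbf x_t,\qquad
\mathbf x_t=(x_t,\ x_{t-1}+x_{t+1},\ \ldots,\ x_{t-p}+x_{t+p})^T .
\end{equation}
Hence a block of consecutive values, given the $p$ values on each side of it, has density proportional to
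\begin{equation}\label{bridge}
\exp(-\eta^TT).
\end{equation}
Here $T_0$ is half the sum of squares of the block. For $j\ge1$, $T_j$ is the sum of those products $x_tx_{t+j}$ that
have a factor in the block. This distribution is normal. Its precision matrix is the Toeplitz matrix with symbol
$|A(e^{i\lambda})|^2$, which is positive definite for every real $\theta\ne0$.

The vector $\eta$ does not distinguish a stationary model from certain explosive ones. This has the following
consequence, even if coverage is required only for stationary parameter values.

\stat{Theorem 2}{Let $n\ge2p$, and condition on any given values of both $(Y_1,\ldots,Y_p)$ and $Y^{(n)}$.
Let $J$ be a jointly measurable, possibly randomized, prediction set for $Z$. Suppose that its conditional coverage
probability is $1-\alpha$ for all $\theta$ in a nonempty open subset of $\Theta$.

\smallskip\noindent{\rm(a)} The conditional probability that $J$ has infinite Lebesgue measure is positive for all
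$\theta\in\Theta$. It is at least $1-\alpha$ when $\beta=0$.

\smallskip\noindent{\rm(b)} If $J=(-\infty,u]$ for a real-valued statistic $u$, then $\alpha=1/2$ and the given
value $y_n$ of $Y_n$ is zero.}

\pf For every $\theta$ with $\theta_0>0$, let $(Y_{p+1},\ldots,Y_{n-p})$ have the distribution \eqref{bridge}, and let
$Z\sim N(\mu,v)$ be independent of it. The means and covariance matrices are real analytic in $\theta$, and the
covariance matrices are nonsingular. So the coverage probability is real analytic on the half-space $\theta_0>0$.
It therefore equals $1-\alpha$ throughout this half-space.

Fix $\sigma_0>0$, take $\theta=(\epsilon,-1/\sigma_0,0,\ldots,0)$ and let $\epsilon\downarrow0$. Then
$\eta\to(\sigma_0^{-2},0,\ldots,0)$. The distribution of the data converges in total variation to its distribution
$P_0$ under $\beta=0$, $\sigma=\sigma_0$. Since $v\ge\epsilon^{-2}$, the density of $Z$ is at most $\epsilon$. Thus
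\[
1-\alpha\le\E\min(1,\epsilon|J|)\longrightarrow P_0(|J|=\infty).
\]
The distributions \eqref{bridge} are mutually absolutely continuous, so (a) follows.

Along the same path, $\beta_1=1/(\epsilon\sigma_0)$, $\mu=\beta_1^ky_n$ and $s\sim\beta_1^{k-1}/\epsilon$. In case (b),
\[
1-\alpha=\E\Phi\big((u-\mu)/s\big)\longrightarrow\Phi(-y_n/\sigma_0).
\]
Since $\sigma_0$ is arbitrary, (b) follows. \done

Any proof of Theorem 1 must therefore use the randomness of the earliest observations. These form the far end of
the chain $x_1,\ldots,x_m$.

\sect{3. PRELIMINARY RESULTS}
For a function $f$ on $\R$, put
\[
V(f)=\tfrac12\int|f'|,\qquad \|f\|_*=\sup_z\,(1+z^2)\big(|f(z)|+|f'(z)|\big).
\]
Note that $V(f)\le\frac\pi2\|f\|_*$. We call a continuously differentiable function $\phi$ \emph{feasible} if
$\phi\ge0$, $\phi(z)\to0$ as $z\to\pm\infty$, and $V(\phi)\le1$. The first lemma replaces the search for an interval
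by a linear problem. Put $m_0=(p+1)(p+3)$.

\stat{Lemma 1}{Let $m\ge m_0$. Let $\phi$ be a feasible function that depends measurably on $y$ and on the $x_t$ with
$t>m_0-p$. Then there is a bounded interval, determined by the data, with coverage probability $\E\phi(Z)$ and
expected length $\E\int\phi$ for all $\theta$ and $y$.}

\pf Consider the $p+2$ values $x_{i(p+1)}$, $1\le i\le p+2$, and condition on all other values. By \eqref{score} they
are independent and normal with a common variance, and their mean vector lies in the span of $p$ known vectors.
Choose measurably two orthonormal vectors orthogonal to this span. The polar angle of the projection onto these two
vectors is uniformly distributed. This gives a statistic $U$ that is uniform on $(0,1)$ and independent of $(\phi,Z)$.

Let $\phi_+(z)$ and $\phi_-(z)$ be the integrals over $(-\infty,z]$ of the positive and negative parts of $\phi'$. Both
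increase continuously from $0$ to $V(\phi)$, and $\phi_+-\phi_-=\phi\ge0$. If $0<U<V(\phi)$, use the set
$\{z:\phi_-(z)\le U\le\phi_+(z)\}$, which is a nonempty compact interval. Otherwise use $\{0\}$. Given $\phi$, each
$z\ne0$ is included with probability $\phi(z)$. \done

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\stat{Lemma 2}{For each integer $N\ge1$ and $\epsilon\in(0,1)$ there is a function $B\in C_c^\infty(\R)$ such that
$B^{(N)}(t)=\chi(|t|)+b(t)$, where $b=0$ on $[-2,2]$ and $\int|b'|\le\epsilon$. In particular,
$-\epsilon\le B^{(N)}\le1$.}

\pf Choose $b_0,\ldots,b_{N-1}\in C_c^\infty(1,2)$ with $\int t^jb_i(t)\,dt=\delta_{ij}$ for $0\le i,j<N$. Put
\[
b(t)=-\sum_{i<N}M^{-i-1}b_i(t/M)\int z^i\chi(|z|)\,dz
\]
with $M$ large. The moments of $\chi(|t|)+b(t)$ of order less than $N$ vanish. So its $N$-fold integral has compact
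support. \done

The next lemma is the main algebraic step. It says that differentiation at the far end of a chain reduces any even
polynomial in $\theta$ to polynomials in $\eta$. We use multi-index notation.

\stat{Lemma 3}{Let $P$ be a polynomial with $P(-\theta)=P(\theta)$, and consider a chain of length $d\ge2p$. There are
finitely many linear differential operators $D_\nu$ in the last $p$ values, with coefficients that are polynomials in the
last $2p$ values, such that
\[
P(\theta)\,\E F=\sum_\nu\eta^\nu\,\E D_\nu F\qquad\text{for all $\theta\in\Theta$ and $F\in C_c^\infty(\R^d)$.}
\]
These operators do not depend on $\theta$, $d$ or the starting values.}

\pf Write $u_i=x_{d-i}$. The Hessian of $-\log p_\theta$ has entries
\[
Q_{ij}=\sum_{l\ge0}\theta_{i-l}\theta_{j-l}.
\]
We use this formula for all $i,j\ge0$. If $\max(i,j)\ge p$ then $Q_{ij}=\eta_{|i-j|}$, where $\eta_j=0$ for $j>p$.
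Put $u=(u_0,\ldots,u_{p-1})$ and $q(u)=\frac12\sum_{i,j<p}Q_{ij}u_iu_j$. As a function of $u$, $p_\theta$ is proportional
to $e^{-q-q_1}$, where $q_1=\sum_{i<p\le j}\eta_{j-i}u_iu_j$.

It suffices to find polynomials $a_\nu$ such that
\begin{equation}\label{alg}
P(\theta)e^{-q(u)}=\sum_\nu a_\nu(\eta,u)\,\partial_u^\nu e^{-q(u)} .
\end{equation}
Indeed, \eqref{alg} gives $Pp_\theta=\sum_\nu a_\nu(\partial_u+\nabla_uq_1)^\nu p_\theta$, and we integrate by parts. We may
allow complex coefficients in \eqref{alg}, since real parts can be taken afterwards.

Let $R$ be the algebra of even complex polynomials in $\theta$. By \eqref{eta}, the only common complex zero of
$\eta_0,\ldots,\eta_p$ is $\theta=0$. By the Nullstellensatz, the ideal $(\eta)$ contains all forms of high enough degree.
Induction on the degree shows that $R$ is a finitely generated module over $\C[\eta]$.

We claim that this module is generated by the derivatives of $e^{-q}$ at $u=0$. For $t,t'\in(0,1)$,
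\[
\sum_{i,j\ge0}Q_{ij}\,t^it'^j=\frac{A(t)A(t')}{1-tt'},
\]
and the terms with $\max(i,j)\ge p$ add up to a linear combination of $\eta_0,\ldots,\eta_p$. Take
$t_1,\ldots,t_{2r}\in(0,1)$. Differentiate $e^{-q}$ at $0$, once in each of the directions $(1,t_l,\ldots,t_l^{p-1})$.
Modulo $(\eta)$, the result is
\[
(-1)^r\prod_{l=1}^{2r}A(t_l)\ \sum\ \prod_{\{l,l'\}}\frac1{1-t_lt_{l'}} ,
\]
where the sum is over the partitions of $\{1,\ldots,2r\}$ into pairs $\{l,l'\}$. This sum is positive. The linear forms
$A(t)$, $0<t<1$, span all linear forms in $\theta$, so the products $\prod_lA(t_l)$ span the forms of degree $2r$.
The claim follows by induction on $r$.

We now pass from $u=0$ to general $u$. Put $H_\nu(u)=e^{q}\partial_u^\nu e^{-q}\in R[u]$. To prove \eqref{alg} we show that
the $H_\nu$ generate $R[u]$ over $\C[\eta,u]$. Suppose that they do not. The quotient module is nonzero and finitely
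generated. By Nakayama's lemma it remains nonzero modulo some maximal ideal $(\eta-\eta^0,u-u^0)$. Hence there is a
nonzero linear functional $\mathcal T$ on the finite-dimensional algebra $\bar R=R/(\eta-\eta^0)$ that vanishes on every
$H_\nu(u^0)$.

The entire function $u\mapsto\mathcal T(e^{q(u^0)}e^{-q(u)})$ then has all its derivatives equal to zero at $u^0$, so it
vanishes identically. Differentiating at $u=0$ and using the claim, we find that $\mathcal T$ vanishes on
$e^{q(u^0)}\bar R$. This is the whole of $\bar R$, because $e^{q(u^0)}$ is invertible. We have a contradiction. \done

For example, when $p=1$ we have $q=\theta_0^2u^2/2$ and
\[
\theta_0^2e^{-q}=-(\partial_u^2+\eta_0u\,\partial_u+\eta_1^2u^2)e^{-q}.
\]
We shall also use Stein's identity $\E\{(Z-\mu)f(Z)\}=v\,\E f'(Z)$. Repeated application gives
\begin{equation}\label{stein}
\E\{Z^jf(Z)\}=\sum_{i=0}^jP_{ji}(\mu,v)\,\E f^{(i)}(Z)
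\end{equation}
for certain polynomials $P_{ji}$, whenever $f$ and its first $j$ derivatives are bounded and continuous.

\sect{4. EXISTENCE RESULT FOR EXACT PREDICTION INTERVALS}
We now find an unbiased estimator of the constant $1$ that decays as a function of $Z$.

\stat{Proposition}{There is an integer $d_0$, depending only on $p$ and $k$, with the following property. For each
$\alpha$ there is a continuously differentiable function $\phi_0(z)$, determined by $y$ and by a chain of length $d_0$
together with its starting values, such that

\smallskip\noindent{\rm(i)} $\E\phi_0(Z)=1$ for all $\theta$, $y$ and starting values;

\smallskip\noindent{\rm(ii)} $\phi_0(z)\ge\frac12(1+z^2)^{-1}$, $V(\phi_0)\le1+\alpha$, and $\phi_0(z)\to0$ as $z\to\pm\infty$;

\smallskip\noindent{\rm(iii)} if the chain consists of the last $d_0$ of $x_1,\ldots,x_m$, then $\E(\int\phi_0)^2$ is
bounded, uniformly for $m\ge m_0+d_0$ and $(\theta,y)$ in compact sets.}

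\pf Write $d=d_0$. Its value is chosen at the end of the proof.

\step{Multiplication by $\eta$} Put $\Gamma=\sum_{t=1}^{d-p-1}\mathbf x_t\mathbf x_t^T$, which does not involve $x_d$.
The vectors $\mathbf x_t$ with $t=p+1,3p+2,5p+3,\ldots$ are surjective linear functions of disjoint groups of coordinates.
So, for large $d$, the open set $\mathcal U=\{\det\Gamma>0\}$ has full measure. For $F\in C_c^\infty(\mathcal U)$ define
\[
W_jF=\sum_{t=1}^{d-p-1}\partial_t\{(\Gamma^{-1}\mathbf x_t)_jF\},\qquad j=0,\ldots,p .
\]
Integration by parts and \eqref{score} give
\begin{equation}\label{W}
\E W_jF=\eta_j\,\E F .
\end{equation}

\step{Multiplication by polynomials in $\mu$ and $v$} Choose an even $N$ so large that $\theta_0^NP_{4i}(\mu,v)$ is an even
polynomial in $\theta$ for $i=0,\ldots,4$. This is possible since $\beta_j=-\theta_j/\theta_0$ and $\sigma^2=\theta_0^{-2}$.
Take $B$ from Lemma 2 with $\epsilon=\alpha/4$. On $\mathcal U$ put
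\[
\Lambda=1+|y|^2+\sum_{t=1-p}^{d-1}x_t^2+\operatorname{tr}\Gamma^{-1},
\]
and for $j\ge0$ put
\[
F_j=2^{jN}\chi(2^{1-j}\Lambda)B(2^{-j}x_d),\qquad
f_j=\partial_d^NF_j=\chi(2^{1-j}\Lambda)B^{(N)}(2^{-j}x_d).
\]
These functions belong to $C_c^\infty(\mathcal U)$. We have $f_0=0$ and $f_j\le1$. Also $f_j=1$ once
$2^j\ge2\Lambda+|x_d|$. The sequence $\chi(2^{1-j}\Lambda)\chi(2^{-j}|x_d|)$ increases from $0$ to $1$, and the sequence
$\chi(2^{1-j}\Lambda)b(2^{-j}x_d)$ has total variation at most $2\epsilon$. Hence
\begin{equation}\label{var}
\sum_{j\ge0}|f_{j+1}-f_j|\le1+\alpha/2 .
\end{equation}

Integration by parts in $x_d$ gives $\E f_j=\theta_0^N\E\{\mathrm{He}_N(e_d)F_j\}$, where $\mathrm{He}_N$ is the Hermite
polynomial. The product $P_{4i}(\mu,v)\theta_0^N\mathrm{He}_N(e_d)$ is an even polynomial in $\theta$, with coefficients that
are polynomials in the data. Absorb these coefficients into $F_j$, and apply Lemma 3 and then \eqref{W}. We obtain
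statistics $f_{ji}$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{fji}
\E f_{ji}=P_{4i}(\mu,v)\,\E(f_{j+1}-f_j),\qquad |f_{ji}|\le C2^{rj}.
\end{equation}
To check the bound, note that $\Lambda+|x_d|\le C2^j$ on the support of $F_j$. Each derivative of order $l$ of $\Lambda$ or
$\Gamma^{-1}$ is bounded by $C\Lambda^{2l+1}$. The orders of the operators applied, and the degrees of the polynomial
coefficients, depend only on $p$ and $k$. So the exponent $r\ge1$ depends only on $p$ and $k$. The constant $C$ may also
depend on $d$ and $\alpha$, but not on $y$ or the starting values.

\step{Definition of $\phi_0$} Put $\psi(z)=(1+z^4)^{-1/2}$ and $\bar\psi(z)=(1-\psi(z))/z^4$. The function $\bar\psi$ is
smooth, and it and each of its derivatives is $O((1+z^4)^{-1})$. For a constant $M\ge1$, put
\[
M_j=M2^{rj},\qquad \psi_j(z)=\psi(z/M_j),\qquad \bar\psi_j(z)=M_j^{-4}\bar\psi(z/M_j).
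\]
Then $\psi_j(z)+z^4\bar\psi_j(z)=1$, and $\|\bar\psi_j^{(i)}\|_*\le CM_j^{-2}$ for $i\le4$. On $\mathcal U$ define
\begin{equation}\label{phi0}
\phi_0=\sum_{j\ge0}(f_{j+1}-f_j)\psi_j+\sum_{j\ge0}\sum_{i=0}^4f_{ji}\,\bar\psi_j^{(i)} .
\end{equation}
Off $\mathcal U$ put $\phi_0=\psi$. The first sum in \eqref{phi0} has finitely many nonzero terms for each $x$. The second
converges in $\|\cdot\|_*$, uniformly in $x$, and has norm at most $C/M^2$. Choose $M$ so that $C/M^2\le\alpha/4$.

By \eqref{stein} and \eqref{fji}, the terms of index $j$ in $\phi_0(Z)$ have total expectation $\E(f_{j+1}-f_j)$. Summing over
$j$, by dominated convergence and \eqref{var}, proves (i). Summation by parts shows that the first sum in \eqref{phi0} equals
\[
\psi_0+\sum_{j\ge1}(1-f_j)(\psi_j-\psi_{j-1})\ \ge\ \psi_0\ \ge\ (1+z^2)^{-1}.
\]
Also $V(\psi_j)=1$, so that $V(\phi_0)\le1+\alpha/2+\pi\alpha/8$. This proves (ii).

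For (iii), note that $\int\phi_0\le C(\Lambda+|x_d|)^r$. Given $y$, the last $d+p$ of $x_1,\ldots,x_m$ are jointly normal.
Their mean is bounded, and the eigenvalues of their covariance matrix are bounded away from $0$ and $\infty$, with the
stated uniformity. Their density is therefore at most a constant times that of independent $N(0,C)$ variables.
Under the latter distribution, $\Gamma$ is bounded below by a Wishart matrix with nonsingular scale matrix and
$l=\lfloor(d-1)/(2p+1)\rfloor$ degrees of freedom. Each diagonal entry of the inverse of this matrix is distributed as a
constant divided by a chi-squared variable with $l-p$ degrees of freedom. Choose $d$ so that $l-p>4r$. Then
$\Lambda^{2r}$ is integrable, which proves (iii). \done

Put $n_0=p+m_0+d_0$. The function $(1-\alpha)\phi_0$ is feasible, because $(1-\alpha)(1+\alpha)<1$. By Lemma 1 it gives an
exact interval of finite expected length for every $n\ge n_0$.

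\sect{5. EFFICIENCY RESULT FOR EXACT PREDICTION INTERVALS}
We shall add to $(1-\alpha)\phi_0$ a term whose expectation is exactly zero. For typical data, this term will replace it by
a function close to the indicator of a corrected estimative interval.

For large $n$, divide $x_1,\ldots,x_m$ into six consecutive parts:
\begin{enumerate}\itemsep0pt
\item the $m_0$ values reserved for Lemma 1;
\item a \emph{pilot block} of length $\lfloor n^{3/4}\rfloor$;
\item a \emph{main block}, containing all values not assigned elsewhere;
\item $p$ separating values;
\item a \emph{correction block} of length $d=\lceil\log^2n\rceil$;
\item a final block of length $d_0$, from which $\phi_0$ is computed.
\end{enumerate}
Let $\tilde\theta$ be the Yule--Walker estimate from the pilot block. It lies in $\Theta$ almost surely. A tilde denotes
evaluation at $\tilde\theta$, and $\Delta=\eta-\tilde\eta$.

In Steps 1--4 we condition on the pilot block and the separating values. The last two blocks then form a chain. This chain,
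the main block and $Z$ are independent. We fix a compact set $\mathcal K\subset\Theta\times\R^p$ and suppose that
\begin{equation}\label{cond}
(\tilde\theta,y)\in\mathcal K,\qquad |x_t|\le\log n\ \text{ for the $2p$ values adjacent to the main block.}
\end{equation}
The bounds in these steps hold for large $n$, uniformly under \eqref{cond}. The identities hold for \emph{every}
$\theta\in\Theta$, however far it is from $\tilde\theta$.

\step{Step 1: a Taylor formula with an algebraic remainder}
Put $a^\sharp(t)=t^pa(1/t)$. Let $\lambda_1,\ldots,\lambda_p$ be the zeros of the monic polynomial $\tilde a^\sharp$. Their
moduli are at most some $\rho<1$ that depends on $\mathcal K$. The function $\Pi(\beta)=\prod_ia(\lambda_i)$ is a real
polynomial in $\beta$, and it does not vanish on $\Theta$. Let $\mathcal R$ be the algebra of polynomials in $\beta$,
$\sigma^2$, $\sigma^{-2}$ and $1/\Pi$. We show that every $P\in\mathcal R$ can be written as
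\begin{equation}\label{ideal}
P=\tilde P+\sum_{j=0}^p\Delta_jP_j,\qquad P_j\in\mathcal R .
\end{equation}

Let $X$ be the matrix of multiplication by $t$ on $\R[t]/(\tilde a^\sharp)$, in the basis $1,t,\ldots,t^{p-1}$. Since
$\tilde a^\sharp(X)=0$, \eqref{eta} gives
\[
a^\sharp(X)=\sigma^2a(X)^{-1}\sum_{|j|\le p}\Delta_{|j|}X^{p+j}.
\]
The entries of $a(X)^{-1}$ belong to $\mathcal R$, because $\det a(X)=\Pi$. The first column of $a^\sharp(X)$ consists of the
differences $\tilde\beta_j-\beta_j$. So \eqref{ideal} holds for each $\beta_j$. It holds for $\sigma^{-2}$ because
\[
(\sigma^{-2}-\tilde\sigma^{-2})(1+|\tilde\beta|^2)=\Delta_0-\sigma^{-2}(|\beta|^2-|\tilde\beta|^2).
\]
The property is preserved by sums, products and reciprocals within $\mathcal R$. This proves \eqref{ideal}.

Let $C_b^3$ be the space of functions with bounded continuous derivatives of orders $0$ to $3$, with its usual norm
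$\|\cdot\|_3$. For bounded continuous $f$, Stein's equation
\[
\tilde v\,\xi'(z)-(z-\tilde\mu)\xi(z)=f(z)-E_{\tilde\theta}f(Z)
\]
has a unique solution of polynomial growth. It satisfies $\sup|\xi|+\sup|\xi'|\le C\sup|f|$ (Chen, Goldstein and Shao,
2011, Lemma 2.4). If $f\in C_b^3$ and $1\le j\le3$, then $\xi^{(j)}$ has polynomial growth. It solves the same equation
with right side $f^{(j)}+j\xi^{(j-1)}$, which therefore has mean zero under $\tilde\theta$. By induction,
$\|\xi\|_3+\|\xi'\|_3\le C\|f\|_3$. Stein's identity now gives
\begin{equation}\label{onestep}
\E f(Z)=E_{\tilde\theta}f(Z)-(\mu-\tilde\mu)\,\E\xi(Z)-(v-\tilde v)\,\E\xi'(Z).
\end{equation}

Consider a finite sum of terms $P\,\E f(Z)$, with $P\in\mathcal R$ and $f\in C_b^3$. By \eqref{ideal} and \eqref{onestep}, it
equals a constant plus $\sum_j\Delta_jS_j$, where each $S_j$ is a sum of the same kind. We apply this fact fifteen times. In
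the remainder, we write each function $f$ as $(1+z^2)\{f/(1+z^2)\}$ and apply \eqref{stein} with $j=2$. The result is
\begin{equation}\label{taylor}
\E f(Z)-\sum_{|\nu|<15}c_\nu(f)\Delta^\nu=\sum_{|\nu|=15}\Delta^\nu\sum_iP_{\nu,i}\,\E(\mathcal L_{\nu,i}f)(Z).
\end{equation}
Here the $c_\nu$ are bounded linear functionals, $P_{\nu,i}\in\mathcal R$, and the $\mathcal L_{\nu,i}$ are linear maps with
$\|\mathcal L_{\nu,i}f\|_*\le C\|f\|_3$. The number of terms, and the degrees and coefficients of the $P_{\nu,i}$, are
bounded on $\mathcal K$.

By \eqref{ideal}, applied at each point of $\Theta$, the map $\theta\mapsto\eta$ is injective on $\Theta$ and has nonsingular
derivative. So $\eta$ is a smooth parametrization of $\Theta$. By \eqref{taylor}, the $c_\nu(f)$ are the Taylor coefficients
of $\eta\mapsto\E f(Z)$ at $\tilde\eta$.

\step{Step 2: removal of the denominators}
In this step, $x=(x_1,\ldots,x_d)$ denotes the correction block. Fix $\epsilon\in(0,1)$. We construct a constant $\gamma>0$
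and a statistic $g=g(x)$ with
\begin{equation}\label{g}
-\epsilon\le g\le1+n^{-2},\qquad g=1\ \text{ if } |x|<n^\gamma .
\end{equation}
We also construct a bounded number of linear maps $R_\nu$, free of $\theta$, such that for $f\in C_b^3$
\begin{equation}\label{R}
\E g\cdot\Big\{\E f(Z)-\sum_{|\nu|<15}c_\nu(f)\Delta^\nu\Big\}=\sum_\nu\Delta^\nu\,\E(R_\nu f)(x,Z)
\end{equation}
and
\begin{equation}\label{Rbound}
\sup_x\|(R_\nu f)(x,\cdot)\|_*\le
\begin{cases}n\,\|f\|_3,&|\nu|\ge15,\\ n^{-4}\|f\|_3,&|\nu|<15.\end{cases}
\end{equation}

Choose an even $N$ so large that $\theta_0^N(\theta_0^p\Pi)^NP_{\nu,i}$ and $\theta_0^NP_{2i}(\mu,v)$ are all even
polynomials in $\theta$. Put $N'=N(p+1)$ and $L=n^\gamma$. Take $B$ from Lemma 2 with $N'$ and $\epsilon/2$ in place of
$N$ and $\epsilon$. Put $\omega=1-\chi(|x|^2/L^4)$. For an integer $l>N'$, define
\[
F=L^{N'}B(x_d/L)(1-\omega^l),\qquad
\mathcal D=\partial_d^N\prod_{i=1}^p\Big(\sum_{t=1}^d\lambda_i^{d-t}\partial_t\Big)^N,\qquad g=\mathcal DF .
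\]
The operator $\mathcal D$ is real, since it is symmetric in the $\lambda_i$. Each of its $N'$ factors differentiates along
a vector of bounded norm whose last coordinate is $1$. By Leibniz's rule,
\[
g=B^{(N')}(x_d/L)(1-\omega^l)+O(L^{-1}\omega^{l-N'}).
\]
The error is at most $\omega^l$ in absolute value unless $\omega^{N'}<C/L$, in which case it is at most $(C/L)^{l/N'}$.
So \eqref{g} holds if $l\ge3N'/\gamma$.

We have
\[
\Big(\sum_{j=1}^d\lambda_i^{d-j}\partial_j\Big)e_t=A(\lambda_i)\lambda_i^{d-t}\qquad\text{for } t>p .
\]
For $t\le p$ the same formula holds up to a linear form in $\theta$ with coefficients $O(\rho^d)$. Also
$\partial_de_d=\theta_0$, $\partial_de_t=0$ for $t<d$, and $\prod_iA(\lambda_i)=\theta_0^p\Pi$. Moving $\mathcal D$ onto
$p_\theta$ by integration by parts, we obtain
\begin{equation}\label{Eg}
\E g=\theta_0^N(\theta_0^p\Pi)^N\,\E(HF)+\theta_0^N\,\E(H'F).
\end{equation}
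Here $H$ and $H'$ are real even polynomials in $\theta$ of bounded degree, and $H'$ collects the terms containing one of
the $O(\rho^d)$ forms. Their coefficients are polynomials in $x$. On the support of $F$, these coefficients and their
derivatives of fixed order are $O(L^C)$ for $H$ and $O(L^C\rho^d)$ for $H'$.

Multiply the first term of \eqref{Eg} by the right side of \eqref{taylor}. Multiply the second term by the left side,
after treating $f$ and the constant functions $c_\nu(f)$ with the factor $1+z^2$ as in Step 1. By the choice of $N$, only
even polynomials in $\theta$ now occur as multipliers. Apply Lemma 3 to them, and expand powers of $\eta$ in powers of
$\Delta$. This gives \eqref{R}.

The first product contributes only terms with $|\nu|\ge15$, of norm $O(L^C)\|f\|_3$. The second contributes terms of norm
$O(L^C\rho^d)\|f\|_3$. The exponent $C$ does not depend on $\gamma$, $l$ or $\epsilon$, and $\rho^d$ is smaller than every
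power of $1/n$. We choose $\gamma<1/C$, and then choose $l$. This proves \eqref{Rbound}.

\step{Step 3: the main block}
The main block has the distribution \eqref{bridge}. Let $K(\eta)$ be the logarithm of its normalizing constant, and let
$\Sigma$ be its covariance matrix. On compact parameter sets, the eigenvalues of $\Sigma$ are bounded away from $0$ and
$\infty$. Up to an additive constant, $K$ is $\frac12\log\det\Sigma$ plus a term due to the adjacent values. By \eqref{cond}
the derivatives of this term are $O(\log^2n)$. Hence all derivatives of $K$ of fixed positive order are $O(n)$. These bounds
and Szeg\H o's limit theorem for Toeplitz determinants give, locally uniformly,
\[
\frac1n\nabla^2K\longrightarrow-\nabla^2\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(\sum_{|j|\le p}\eta_{|j|}e^{ij\lambda}\Big)d\lambda .
\]
By Whittle's formula, the limit is the positive definite information matrix $\mathcal I$ for $\eta$.

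The characteristic function of $n^{-1/2}(T-\E T)$ therefore converges to that of $N(0,\mathcal I)$. Its modulus at
$t\in\R^{p+1}$ is at most $\prod_j(1+\kappa_j^2/n)^{-1/4}$. Here the $\kappa_j$ are the eigenvalues of
$\Sigma^{1/2}(t_{|i-j|})\Sigma^{1/2}$, with $t_j=0$ for $j>p$. We have $\max|\kappa_j|\le C|t|$ and
$\sum\kappa_j^2\ge cn|t|^2$, so a fixed fraction of the $|\kappa_j|$ exceed a fixed multiple of $|t|$. The modulus is thus at
most $(1+c|t|^2/n)^{-cn}$ for some $c>0$. By Fourier inversion, the density of $n^{-1/2}(T-\E T)$ converges to the normal
density, together with its derivatives of any fixed order. The convergence is uniform on compact parameter sets.

Write the density of $T$ as $h(T)e^{-\eta^TT-K(\eta)}$. Let $\mathcal B$ be the ball with centre
$\tilde T=-\nabla K(\tilde\eta)$ and radius $2n^{2/3}$. For $T\in\mathcal B$, the likelihood equation
$-\nabla K(\bar\eta)=T$ has a solution $\bar\eta=\tilde\eta+O(n^{-1/3})$. Apply the density convergence at the parameter
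value $\bar\eta$ and the argument $0$. It shows that $h>0$ on $\mathcal B$, and that $\hat\eta=\nabla\log h$ satisfies
\begin{equation}\label{hat}
\hat\eta=\bar\eta+o(n^{-1/2}),\qquad \partial_T^\nu\hat\eta=O(n^{-(1+|\nu|)/2})\quad(|\nu|\ge1).
\end{equation}

Define commuting operators $\mathcal S_j=\partial/\partial T_j+\hat\eta_j-\tilde\eta_j$. Integration by parts gives the
exponential family identity (Hudson, 1978)
\begin{equation}\label{S}
\E\,\mathcal S^\nu F=\Delta^\nu\,\E F
\end{equation}
for sufficiently smooth $F(T)$ supported in the interior of $\mathcal B$.

Write $F=O_*(\epsilon_n)$ if, for each fixed $j\ge0$, the derivatives of $F$ of order $j$ are $O(\epsilon_nn^{-j/3})$ on
$\mathcal B$. By \eqref{hat},
\[
\hat\eta-\tilde\eta=O_*(n^{-1/3}),\qquad \nabla\hat\eta=O_*(n^{-1}).
\]
In particular, each $\mathcal S_j$ takes $O_*(\epsilon_n)$ to $O_*(\epsilon_nn^{-1/3})$.

\step{Step 4: the exact interval}
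Let $\hat\mu$ and $\hat s$ be the values of $\mu$ and $s$ at $\hat\eta$. For small $w$, let $\phi_w^+$ be the indicator of
\[
[\hat\mu-\zeta\hat s-w,\ \hat\mu+\zeta\hat s+w]
\]
convolved with a smooth symmetric density, rescaled from $[-1,1]$ to $[-n^{-2/3},n^{-2/3}]$. Let $G(\hat\eta,w;\eta)$ be its
integral against the distribution of $Z$. The derivatives of $G$ are locally bounded, uniformly in $n$. By the symmetry of
the smoothing density, $G(\hat\eta,0;\hat\eta)=1-\alpha+O_*(n^{-4/3})$. For a function $w=w(T)$, put
\[
\Psi[w]=\sum_{|\nu|<15}\mathcal S^\nu c_\nu(\phi_w^+),\qquad\text{where }\
c_\nu(\phi_w^+)=\frac1{\nu!}\,\partial_\eta^\nu G(\hat\eta,w;\tilde\eta).
\]

When $w=0$, every term of $\Psi[w]$ that contains a differentiation with respect to $T$ is $O_*(n^{-1})$. The other terms
form the Taylor polynomial of $G(\hat\eta,0;\cdot)$ about $\tilde\eta$, evaluated at $\hat\eta$. Thus
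$\Psi[0]=1-\alpha+O_*(n^{-1})$. The number $c=\partial_wG(\tilde\eta,0;\tilde\eta)$ is bounded away from zero. From now on put
\[
w=-\{\Psi[0]-(1-\alpha)\}/c=O_*(n^{-1}),\qquad \phi^+=\phi_w^+ .
\]
In passing from $\Psi[0]$ to $\Psi[w]$, the term with $\nu=0$ changes by $cw+O(n^{-4/3})$. Every other term changes by
$O(n^{-4/3})$. Hence $\Psi[w]=1-\alpha+O(n^{-4/3})$.

Put $\chi_n=\chi(|T-\tilde T|^2/n^{4/3})$. Define the following statistics, which vanish outside $\mathcal B$:
\[
\Psi=\sum_{|\nu|<15}\mathcal S^\nu\{\chi_nc_\nu(\phi^+)\},\qquad
\tau=\sum_\nu R_\nu\,\mathcal S^\nu(\chi_n\phi^+).
\]
Apply \eqref{R} to $f=\chi_n\phi^+$ for each fixed $T$. Then average over $T$ and use \eqref{S}. This gives the exact identity
\begin{equation}\label{zero}
\E\{g\chi_n\phi^+(Z)-g\Psi-\tau(Z)\}=0\qquad\text{for all }\theta\in\Theta .
\end{equation}

We need two bounds. By the chain rule, $\partial_z^j(\chi_n\phi^+)=O_*(n^{2j/3})$ uniformly in $z$. So
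$\|\mathcal S^\nu(\chi_n\phi^+)\|_3=O(n^{2-|\nu|/3})$, and \eqref{Rbound} gives
\begin{equation}\label{tau}
\|\tau\|_*=O(n^{-2}).
\end{equation}
The derivatives of $\chi_n$ of order at least two are $O(n^{-4/3})$. Since $1-\chi_n\ge0$, Taylor's theorem then gives
$|\nabla\chi_n|\le Cn^{-2/3}(1-\chi_n)^{1/2}$. By Leibniz's rule,
\begin{equation}\label{Psi}
|\Psi-(1-\alpha)\chi_n|\le Cn^{-2/3}(1-\chi_n)^{1/2}+Cn^{-4/3}.
\end{equation}
Both bounds hold for all values of the main and correction blocks.

Put $\delta=n^{-5/4}$ and define
\begin{equation}\label{phi}
\phi=(1-\alpha)\phi_0+(1-\delta)\,(g\chi_n\phi^+-g\Psi\phi_0-\tau).
\end{equation}
By part (i) of the Proposition, $\phi_0(Z)$ has conditional expectation $1$ given all values before the final block.
Together with \eqref{zero}, this shows that $\E\phi(Z)=1-\alpha$ for all $\theta\in\Theta$.

We check that $\phi$ is feasible. Put $\varrho=(1-\delta)g\chi_n$. By \eqref{g}, $\varrho\ge-\epsilon$ and
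$1-\varrho\ge\max(\delta/2,\,1-\chi_n)$. Since $n^{-4/3}=o(\delta)$, the right sides of \eqref{tau} and \eqref{Psi} are
$o(1-\varrho)$, uniformly in the data. Therefore
\begin{equation}\label{mix}
\phi=\varrho\,\phi^++(1-\varrho)\{(1-\alpha+o(1))\phi_0+\tau_1\},\qquad\|\tau_1\|_*=o(1).
\end{equation}
We have $V(\phi^+)\le1$. For large $n$, part (ii) of the Proposition gives
\[
V(\phi)\le|\varrho|+(1-\varrho)\Big(1-\frac{\alpha^2}2\Big),\qquad
\phi(z)\ge\varrho\,\phi^+(z)+\frac{(1-\varrho)(1-\alpha)}{4(1+z^2)} .
\]
If $\varrho\ge0$, these inequalities show that $\phi$ is feasible. Also $0\le\phi^+\le1$, and the support of $\phi^+$ lies in
a bounded interval determined by $\mathcal K$ and $\alpha$. So the same conclusion holds for $-\epsilon\le\varrho<0$,
provided that $\epsilon$ was chosen small enough in terms of $\mathcal K$ and $\alpha$.

\step{Step 5: completion of the proof of Theorem 1}
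Exhaust $\Theta\times\R^p$ by compact sets $\mathcal K_1,\mathcal K_2,\ldots$, each in the interior of the next. Choose $n_i$
so that, for $n\ge n_i$, Steps 1--4 apply to $\mathcal K_i$ and $\int\phi^+\le n$. Given the data, let $i$ be the least index
with $(\tilde\theta,y)\in\mathcal K_i$. Use \eqref{phi}, constructed for $\mathcal K_i$, if $n\ge n_i$ and \eqref{cond} holds.
In every other case, including that in which $n$ is too small for the division into blocks, use $\phi=(1-\alpha)\phi_0$.

All the operations used are measurable in the data. The choice between the formulas depends only on values on which we
conditioned. Hence $\phi$ is feasible and $\E\phi(Z)=1-\alpha$ for all $\theta$, $y$ and $n\ge n_0$. Lemma 1 proves part (a).
By \eqref{mix},
\begin{equation}\label{crude}
\int\phi\le C\Big(n+\int\phi_0\Big),
\end{equation}
so the expected length is finite.

Now let $(\theta,y)$ range over a compact set. Let $\mathcal G$ be the event that $|\tilde\theta-\theta|\le n^{-1/3}/\log n$,
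that \eqref{phi} is used, and that $g=\chi_n=1$. For large $n$, only a bounded set of indices $i$ occurs on the first of these
events. We claim that $P_\theta(\mathcal G^c)=O(n^{-10})$. There are three points to check.
\begin{itemize}\itemsep0pt
\item The sample autocovariances of the pilot block are Gaussian quadratic forms. Their errors are $O(n^{-3/8})$ in every
$L^j$ norm, which controls $\tilde\theta$.
\item The $x_t$ have uniformly Gaussian tails, which controls \eqref{cond} and $g$.
\item When $\tilde\theta$ is as above and \eqref{cond} holds, $\tilde T$ is within $o(n^{2/3})$ of the conditional mean of $T$.
The deviation of $T$ from this mean is $O(n^{1/2})$ in every $L^j$ norm, which controls $\chi_n$.
\end{itemize}
The claim follows from Markov's inequality.

On $\mathcal G$ we have $\varrho=1-\delta$. By \eqref{mix}, \eqref{crude}, part (iii) of the Proposition and the
Cauchy--Schwarz inequality,
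\begin{equation}\label{close}
\E\int|\phi-1_{\mathcal G}\,\phi^+|=O(n^{-5/4}).
\end{equation}
On $\mathcal G$ put $U_1=\hat\mu-\mu$ and $U_2=\zeta(\hat s-s)+w$. Both are $O(n^{-1/3})$. By \eqref{hat}, the likelihood
equation and the moment bounds for $T$,
\begin{equation}\label{mom}
n\,\E1_{\mathcal G}U_1^2\to\nabla\mu^T\mathcal I^{-1}\nabla\mu,\qquad
n\,\E1_{\mathcal G}U_2^2\to\zeta^2\,\nabla s^T\mathcal I^{-1}\nabla s .
\end{equation}
A Taylor expansion of the normal distribution function gives
\[
G(\hat\eta,w;\eta)=1-\alpha+\frac{2\Phi'(\zeta)}{s}\Big\{U_2-\frac{\zeta}{2s}(U_1^2+U_2^2)\Big\}+O(n^{-4/3}).
\]
The density of $Z$ is bounded. So exactness and \eqref{close} imply that
$\E1_{\mathcal G}G(\hat\eta,w;\eta)=1-\alpha+O(n^{-5/4})$. It follows that
\[
\E1_{\mathcal G}U_2=\frac{\zeta}{2s}\,\E1_{\mathcal G}(U_1^2+U_2^2)+O(n^{-5/4}).
\]
Finally, $\int\phi^+=2\zeta s+2U_2$. By \eqref{close} and \eqref{mom}, $\E\int\phi$ has the expansion \eqref{KS}. Lemma 1 now
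proves part (b). \done

The bias of the estimated endpoints was never calculated in the last step. As in Kabaila and Syuhada (2009), the coverage
requirement determines the expected length to order $n^{-1}$.

\bigskip
\begin{center}{\large REFERENCES}\end{center}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

BARNDORFF-NIELSEN, O.E. and COX, D.R. (1994) {\it Inference and Asymptotics.} London: Chapman and Hall.

BARNDORFF-NIELSEN, O.E. and COX, D.R. (1996) Prediction and asymptotics. {\it Bernoulli} 2, 319--340.

BERAN, R. (1990) Calibrating prediction regions. {\it Journal of the American Statistical Association} 85, 715--723.

BEUTNER, E., HEINEMANN, A. and SMEEKES, S. (2021) A justification of conditional confidence intervals.
{\it Electronic Journal of Statistics} 15, 2517--2565.

CHEN, L.H.Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011) {\it Normal Approximation by Stein's Method.} Berlin: Springer.

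DAI, D., WU, K. and POLITIS, D.N. (2026) Distributional conformal prediction for Markov processes. arXiv:2605.24848.

FAULKENBERRY, G.D. (1973) A method of obtaining prediction intervals. {\it Journal of the American Statistical
Association} 68, 433--435.

HUDSON, H.M. (1978) A natural identity for exponential families with applications in multiparameter estimation.
{\it Annals of Statistics} 6, 473--484.

KABAILA, P. and HE, Z. (2004) The adjustment of prediction intervals to account for errors in parameter estimation.
{\it Journal of Time Series Analysis} 25, 351--358.

KABAILA, P. and SYUHADA, K. (2008) Improved prediction limits for AR($p$) and ARCH($p$) processes.
{\it Journal of Time Series Analysis} 29, 213--223.

KABAILA, P. and SYUHADA, K. (2009) The asymptotic efficiency of improved prediction intervals. arXiv:0901.1911.

LAWLESS, J.F. and FREDETTE, M. (2005) Frequentist prediction intervals and predictive distributions.
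{\it Biometrika} 92, 529--542.

LINNIK, Yu.V. (1968) {\it Statistical Problems with Nuisance Parameters.} Providence: American Mathematical Society.

PHILLIPS, P.C.B. (1979) The sampling distribution of forecasts from a first-order autoregression.
{\it Journal of Econometrics} 9, 241--261.

SCHEFF\'E, H. (1943) On solutions of the Behrens--Fisher problem, based on the $t$-distribution.
{\it Annals of Mathematical Statistics} 14, 35--44.

VIDONI, P. (2004) Improved prediction intervals for stochastic process models.
{\it Journal of Time Series Analysis} 25, 137--154.

WIJSMAN, R.A. (1958) Incomplete sufficient statistics and similar tests.
{\it Annals of Mathematical Statistics} 29, 1028--1045.

\end{document}
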